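\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On What Can Be Learned with Vanishing Energy over Multiple Access Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed learning over a noisy fading multiple access channel (MAC), where each of $N$ nodes holds a data sample and has a limited battery. For convex objectives, analog gradient transmission is known to succeed with energy $N^{\epsilon-2}$ per node, so the total energy vanishes as the network grows. We determine which learning tasks have this property, allowing arbitrary coding, unlimited bandwidth, and noiseless feedback. In networks of polynomial size, they are exactly the tasks of polynomial statistical query complexity. Moreover, raising the battery from $N^{\epsilon-2}$ all the way to $O(\log N)$ makes no further task solvable. Beyond this threshold, for tasks of polynomial description length, the smallest battery equals the number of bits per sample that the task requires, up to a constant factor. We also prove that a task of statistical dimension $D$ requires a battery of $\Omega(\log(1+D/N^2))$. For example, learning a $d$-bit parity takes energy $\Theta(d)$ per node even with $2^{0.49d}$ nodes, and exponentially small energy per node with $2^{0.51d}$ nodes.
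\end{abstract}

\section{Introduction}

We consider a network of $N$ nodes and a network edge. Node $n$ holds a sample $z_n$ from an unknown distribution $P$, and the edge must output an answer that is acceptable for $P$. A typical goal is a parameter $\bs\theta$ with
\begin{equation}\label{eq:risk}
\E_{z\sim P}[\ell(z;\bs\theta)]\le \inf_{\bs\theta'}\E_{z\sim P}[\ell(z;\bs\theta')]+\varepsilon_0,
\end{equation}
for a loss $\ell$ that need not be convex. Testing, estimation, and model selection fit the same description. The nodes share a MAC, and we ask how much energy each of them needs.

\subsection{Energy Scaling Laws for Learning over MAC}

Sery and Cohen \cite{SC} introduced the Gradient-Based Multiple Access (GBMA) algorithm, in which the nodes send uncoded gradients simultaneously and without power control. For smooth convex losses, they showed that energy $N^{\epsilon-2}$ per node, for any $\epsilon>0$, suffices to approach centralized gradient descent as $N$ grows. The reason is that amplitudes add coherently, while the noise is added only once. A large network can therefore learn with a \emph{total} energy close to zero. Similar laws hold for detection \cite{CL} and for accelerated gradient methods \cite{AGMA}.

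These are sufficient conditions for particular algorithms. They leave open whether vanishing energy is a general property of learning over MAC, and what law takes its place when it fails.

\subsection{The Difficulty Caused by Superposition and Feedback}
\label{ssec:difficulty}

Over separate links, it is known that nodes which each reveal little can be simulated by statistical queries, that is, by approximate expectations under $P$ \cite{BD,KLNRS,SVW}. These arguments use the fact that the samples remain independent given all messages. Over a MAC they do not. One can restore independence by giving each node its own link with noise variance $\sigma_w^2/N$, but this multiplies its signal-to-noise ratio (SNR) by $N$. The resulting bounds are exponential in the \emph{total} energy.

This leaves a wide range in which each node is nearly silent but the total energy is large. There, the edge can measure empirical averages far more accurately than their sampling error. It can also feed them back and question the same samples again. We show that, up to polynomial factors, these abilities add no learning power.

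\subsection{Main Results}

\noindent\textbf{Characterization of Vanishing-Energy Learning:}
Let $\rho$ bound the SNR of one node, summed over the whole run. We show that every scheme can be simulated by statistical queries at a cost polynomial in $N$, $e^{\rho}$, and the bit length of a sample, whatever its bandwidth and number of rounds (Theorem \ref{th:sq}). Conversely, GBMA-type transmissions answer statistical queries with energy $O(N^{-2})$ per node. Hence, \emph{anything that any code learns with energy $O(\log N)$ per node can be learned by uncoded transmissions with vanishing total energy, in a polynomially larger network} (Corollary \ref{cor:sq}).\vspace{0.2cm}

\noindent\textbf{The Energy Law for the Remaining Tasks:}
Above the logarithmic threshold, energy per node and bits per sample are the same resource, up to a constant factor and a polynomial change in network size (Theorem \ref{th:bits}).\vspace{0.2cm}

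\noindent\textbf{An Explicit Converse:}
Every scheme satisfies $\rho=\Omega(\log(1+D/N^2))$, where $D$ is the statistical dimension of the task (Theorem \ref{th:lower}). For $N^2\ge D$, this is a converse to the $N^{-2}$ law of \cite{SC}. For $N^2\ll D$, it shows that the battery cannot be small.

\subsection{Related Work}

Lower bounds over Gaussian channels were obtained for parametric estimation in \cite{LBO} and for stochastic convex optimization in \cite{JMT,Jha}. They concern specific tasks and are expressed through channel capacity.

Statistical queries (SQ) are due to Kearns \cite{Kearns}, and suffice for stochastic convex optimization \cite{FGV}. They are equivalent to learning with logarithmically many bits per sample \cite{BD,SVW} and to locally private learning \cite{KLNRS}. These are the closest earlier characterizations, and all of them assume separate links. Cheu and Ullman \cite{CU} used a hybrid argument to prove SQ-type lower bounds for one-pass private algorithms and one-round shuffle protocols. A scheme with feedback may revisit every sample any number of times. Abbe et al.\ \cite{AKMS} showed that gradient descent is limited to SQ at coarse precision and can simulate any learner at fine precision. Their limitation requires a precision coarser than the sampling error.

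We also borrow several tools. The statistical dimension comes from \cite{BFJKMR,Feldman}. Improving a guessed distribution until it passes a test follows \cite{HR,Feldman} for multiplicative weights and \cite{YB,FKQR} for Bayesian mixtures. We use Gaussian sign rounding as in \cite{Nesterov} and rejection sampling as in \cite{HJMR}. The new ingredients are Lemmas \ref{lem:kernel} and \ref{lem:single}.\vspace{0.2cm}

\emph{Notations:} Vectors and matrices are in boldface. For a function $\phi$ and a signed measure $P$ on a finite set, $P\phi=\sum_zP(z)\phi(z)$. Total variation distance and relative entropy are denoted by $\TV$ and $\KL$.

\section{System Model and Problem Statement}
\label{sec:system}

A \emph{task} consists of a finite sample space $\Z$, a family $\mathcal P$ of distributions on $\Z$, and a set of acceptable answers for each $P\in\mathcal P$. The samples $z_1,\dots,z_N$ are i.i.d.\ from $P$. The failure probability of a method is its largest probability, over $P\in\mathcal P$, of giving an unacceptable answer.

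We use the channel of \cite{SC}. In slot $k$, node $n$ sends a real vector $\bs a_{n,k}$ on common orthonormal waveforms. The matched filters at the edge output
\begin{equation}
\bs y_k=\sum_{n=1}^N h_{n,k}\bs a_{n,k}+\bs w_k,\qquad \bs w_k\sim \mathcal N(0,\sigma_w^2\bs I),
\end{equation}
with $\sigma_w>0$ and independent noise across slots. The gains are i.i.d.\ in $[0,h_{\max}]$, with mean $\mu_h>0$ and variance $\sigma_h^2$. Remark \ref{rem:rayleigh} treats Rayleigh fading.

Let $\omega$ collect all gains and all random seeds. It is independent of the samples and the noise. In a \emph{scheme}, $\bs a_{n,k}$ is any measurable function of $z_n$, $\omega$, and $\bs y_1,\dots,\bs y_{k-1}$. The answer is a function of $\omega$ and all outputs. The total number of waveforms is finite but otherwise unrestricted. The scheme has \emph{battery} $E_N$ if $\sum_k\|\bs a_{n,k}\|^2\le E_N$ for every node and all values of the arguments. We write
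\begin{equation}
\rho\triangleq h_{\max}^2E_N/\sigma_w^2 .
\end{equation}
For any distribution $P$ on $\Z$, inside or outside $\mathcal P$, let $\A_P$ denote the law of the scheme's answer when the samples are drawn from $P$.

\section{Query-Based and Bit-Based Learning over MAC}
\label{sec:schemes}

We describe two classical models of learning and a simple implementation of each over the MAC. Neither implementation uses the realized gains.

\begin{definition}
A $(q,\tau)$-\emph{SQ algorithm} is a randomized algorithm that adaptively chooses at most $q$ functions $\phi:\Z\to[-1,1]$. For each one it receives an adversarially chosen number within $\tau\in(0,1]$ of $P\phi$.
\end{definition}

The \emph{uncoded implementation} forms $q$ groups of $m=\lfloor N/q\rfloor$ nodes. To answer query $k$, the nodes of group $k$ send $\sqrt{E_N}\,\phi(z_n)$ on one waveform, and the edge uses $y_k/(m\mu_h\sqrt{E_N})$. This is one GBMA transmission for the local losses $f_n(\theta)=\theta\phi(z_n)$.

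\begin{definition}
In a $b$-\emph{bit protocol}, the nodes speak once each, in order, over a perfect link. Each sends $b$ bits, which may depend on its sample, the earlier messages, and shared randomness.
\end{definition}

The \emph{orthogonal implementation} gives each node $S$ slots of $2^b$ waveforms. In each slot, the node sends amplitude $\sqrt{E_N/S}$ on the waveform indexed by its message. The edge adds the $S$ outputs and selects the largest coordinate.

\section{Preliminaries}

We collect three standard facts.

\begin{lemma}\label{lem:mart}
Let $\eta_1,\dots,\eta_T$ be $\mathcal N(0,v)$, with $\eta_t$ independent of $(x_1,\dots,x_t,\eta_1,\dots,\eta_{t-1})$, and let $\|\bs x\|^2\le\rho$. Then $L=\exp(\ip{\bs x}{\bs\eta}-v\|\bs x\|^2/2)$ satisfies $\E L=1$ and $\E L^2\le e^{v\rho}$.
\end{lemma}

The first claim follows by successive conditioning. The second follows by applying the first to $2\bs x$.

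For the next lemma, $\bs g,\bs\xi$ are independent standard Gaussian vectors, $\|F\|_p=(\E|F(\bs g)|^p)^{1/p}$, and $U_cF(\bs g)=\E_{\bs\xi}F(c\bs g+\sqrt{1-c^2}\bs\xi)$.

\begin{lemma}[Hypercontractivity \cite{Nelson,Borell}]\label{lem:hyper}
a) If $1<p\le p'$ and $c^2\le(p-1)/(p'-1)$, then $\|U_cF\|_{p'}\le\|F\|_p$.\\
b) If $F_1,F_2\ge0$ and $|c|\le1/3$, then $\E[F_1\,U_cF_2]\ge\|F_1\|_{2/3}\|F_2\|_{2/3}$.
\end{lemma}

Part b) combines Borell's inequality $\|U_cF_2\|_{-2}\ge\|F_2\|_{2/3}$ with the reverse H\"older inequality. Negative $c$ is handled by reflecting $F_2$.

\begin{lemma}\label{lem:tv}
For probability laws $\Hh,\Hh'$ and an event $\G$, write $\|\Hh-\Hh'\|_{\G}=\int_{\G}|d\Hh-d\Hh'|$. Then $\TV(\Hh,\Hh')\le \Hh(\G^c)+\|\Hh-\Hh'\|_{\G}$.
\end{lemma}

Indeed, the right side bounds $\Hh(B)-\Hh'(B)$ for every event $B$.

\section{Performance Analysis}

Throughout this section, $\delta\in(0,1)$. The proofs are given in the Appendix.

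\subsection{Analyzing the Case of Low Energy}

\begin{theorem}\label{th:sq}
a) Consider any scheme with $N$ nodes and battery $E_N$, and set
\begin{equation}
\Gamma=1+N^2(e^{30\rho}-1),\qquad \tau^2=\frac{\delta^3}{512\,\Gamma},\qquad
J=\Big\lfloor\frac{\ln|\Z|}{2\tau^2}\Big\rfloor+1 .
\end{equation}
There is a $(q,\tau)$-SQ algorithm with $q=J\lceil\ln(J/\delta)/(4\tau^2)\rceil$ whose answer, for every $P$, has a law within total variation $2\delta$ of $\A_P$.\\
b) Consider any $(q,\tau)$-SQ algorithm. If
\begin{equation}\label{eq:uncoded}
N\ge\frac{4q^2(1+\sigma_h^2/\mu_h^2)}{\delta\tau^2},\qquad
E_N=\frac{8\sigma_w^2q^3}{\mu_h^2\delta\tau^2}\cdot\frac1{N^2},
\end{equation}
then the uncoded implementation adds at most $\delta$ to its failure probability.
\end{theorem}

Now fix the channel and consider a sequence of tasks indexed by a size parameter $d$. We say that the tasks are \emph{solvable} with given resources if every fixed failure probability $\delta>0$ can be attained for all large $d$. Constants and polynomials may depend on $\delta$. A \emph{polynomial network} has $d\le N\le\mathrm{poly}(d)$.

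\begin{corollary}\label{cor:sq}
Let $\ln|\Z|\le\mathrm{poly}(d)$ and fix $\epsilon\in(0,1)$. If the tasks are solvable by one of the following, they are solvable by all four:
\begin{enumerate}
\item[(i)] SQ algorithms with $q,1/\tau\le\mathrm{poly}(d)$;
\item[(ii)] uncoded implementations in a polynomial network, with battery $N^{\epsilon-2}$;
\item[(iii)] arbitrary schemes in a polynomial network, with expected total energy tending to zero uniformly over $\mathcal P$;
\item[(iv)] arbitrary schemes in a polynomial network, with battery $O(\log N)$.
\end{enumerate}
\end{corollary}

\subsection{Analyzing the Case of High Energy}

\begin{theorem}\label{th:bits}
a) Let $2\le|\mathcal P|<\infty$. Consider any scheme with $N$ nodes and battery $E_N$, and set
\begin{equation}
N'=\Big\lceil\frac{32N^4\ln|\mathcal P|}{\delta^4}\Big\rceil,\qquad
b=\Big\lceil16\rho+2\log_2\frac{N'}{\delta}+3\Big\rceil .
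\end{equation}
There is a $b$-bit protocol with $N'$ nodes whose answer, for every $P\in\mathcal P$, has a law within total variation $2\delta$ of $\A_P$.\\
b) Consider any $b$-bit protocol with $N$ nodes. If
\begin{equation}
E_N=\frac{16\sigma_w^2}{\mu_h^2}\Big(b+\ln\frac{2N}{\delta}\Big),\qquad S\ge\frac{8N\sigma_h^2}{\delta\mu_h^2},
\end{equation}
then the orthogonal implementation adds at most $\delta$ to its failure probability.
\end{theorem}

The two parts together give the following.

\begin{corollary}\label{cor:bits}
Let $\ln|\mathcal P|\le\mathrm{poly}(d)$ and $b(d)\ge\log d$. In polynomial networks, the tasks are solvable with battery $O(b(d))$ if and only if they are solvable by $O(b(d))$-bit protocols.
\end{corollary}

\subsection{An Explicit Lower Bound on the Battery}

\begin{theorem}\label{th:lower}
Let $\pi$ be a prior on $\mathcal P$, let $Q$ be a distribution on $\Z$, and let $D>0$ satisfy
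\begin{equation}\label{eq:dim}
\E_{P\sim\pi}(P\phi-Q\phi)^2\le Q(\phi^2)/D\qquad\text{for all }\phi:\Z\to\mathbb R .
\end{equation}
Suppose that each fixed answer is acceptable with $\pi$-probability at most $p_0$. Then every scheme that succeeds with probability at least $p_0+\delta$ for all $P\in\mathcal P$ has
\begin{equation}\label{eq:lower}
E_N\ge\frac{\sigma_w^2}{30h_{\max}^2}\ln\Big(1+\frac{\delta^3D}{8N^2}\Big).
\end{equation}
\end{theorem}

\subsection{Discussion on the Main Theorems}

\subsubsection{\textbf{A gap in the energy scaling laws}}
In polynomial networks, either battery $N^{\epsilon-2}$ suffices for a task or battery $O(\log N)$ does not. Section \ref{sec:examples} shows that the logarithmic threshold cannot be raised. Thus, the law found in \cite{SC} does not rest on convexity. It holds exactly when the task can be solved from a polynomial number of approximate averages.

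\subsubsection{\textbf{How the proofs handle feedback}}
To compare a run on $P$ with a run on a guess $Q$, it is natural to change one node at a time. However, the effect of a change depends on the samples of the other nodes, which may already determine $P$. The argument then becomes circular. We add auxiliary receivers, which are never fed back and which raise each node's SNR by only a constant factor. With them, the effect of one node is bounded by a function of the \emph{received signals}, with no reference to the other samples. By Lemma \ref{lem:tv}, this function needs to be controlled only in the run on $Q$.

\subsubsection{\textbf{A consequence for noisy gradient descent}}
Consider $k$ steps of full-batch gradient descent on any model, with sample gradients clipped to norm one and $\mathcal N(0,\sigma^2\bs I)$ noise added to their average. This is a scheme with $\rho=k/(N\sigma)^2$. Theorem \ref{th:sq} simulates it at polynomial SQ cost whenever $\sigma\ge\sqrt k/N$. For $k\ll N$, this noise level is far below the sampling error $N^{-1/2}$.

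\subsubsection{\textbf{Scope}}
The results count energy, nodes, queries, and bits. The simulations need not be computationally efficient, and their polynomial overheads and constants are not optimized. Theorem \ref{th:bits}a requires a finite family $\mathcal P$, whereas Theorems \ref{th:sq} and \ref{th:lower} do not. The battery must be a hard limit: under a limit on each node's \emph{expected} energy, a few randomly selected nodes could send their entire samples.

\begin{remark}\label{rem:rayleigh}
Theorems \ref{th:sq}b and \ref{th:bits}b use only the mean and variance of the gains. The converses use only that $\sum_kh_{n,k}^2\|\bs a_{n,k}\|^2\le\rho\sigma_w^2$. Suppose the gains are unbounded with $\E e^{h^2/c}\le e$, as under Rayleigh fading, and the encoders do not observe them. Jensen's inequality gives $\E e^{th^2/c}\le e^t$ for $t\in[0,1]$. Successive conditioning then gives $\E\exp\big(\sum_kh_{n,k}^2\|\bs a_{n,k}\|^2/(cE_N)\big)\le e$. Except with probability $\delta$, all nodes therefore obey the required bound with $\rho=cE_N(1+\ln(N/\delta))/\sigma_w^2$, and we may silence any node that would violate it. In particular, Corollary \ref{cor:sq} holds in this setting with battery $O(1)$ in (iv).
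\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Learning a Class of Uncorrelated Classifiers}

Let $c_1,\dots,c_M$, with $M\ge16$, be $\pm1$-valued classifiers that are orthogonal under a known distribution of the feature $u$. Under $P_i$, a sample is $z=(u,l)$ with $l=c_i(u)$. An acceptable answer is any classifier with error at most $1/4$.

Let $Q$ have independent uniform labels. The functions $dP_i/dQ-1=l\,c_i(u)$ are orthonormal in $L^2(Q)$. Bessel's inequality gives (\ref{eq:dim}) with $D=M$ for the uniform prior. It also shows that a classifier is acceptable for at most four indices, so we may take $p_0=1/4$. By Theorem \ref{th:lower}, success probability $3/4$ requires
\begin{equation}\label{eq:example}
\rho\ge\tfrac1{30}\ln\big(1+M/(64N^2)\big).
\end{equation}

For an upper bound, let every node send $\sqrt{E_N/M}\,(l\,c_i(u))_{i\le M}$ in a single slot. After division by $N\sqrt{E_N/M}$, the correct coordinate has mean $\mu_h$ and the others have mean zero. By Hoeffding's inequality and the Gaussian tail bound, the largest coordinate is correct with probability $3/4$ when $N\ge C\ln M$ and $E_N=CM\ln M/N^2$. Here $C$ depends only on the channel. Thus, for $N\ge C\sqrt M$, (\ref{eq:example}) is tight up to a factor $O(\log M)$.

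\subsection{Parities and Neural Networks}

Take the $M=2^d$ parities of a uniform vector in $\{\pm1\}^d$. A parity is identified by $d+O(1)$ complete samples, so Theorem \ref{th:bits}b gives battery $O(d)$. Together with the bounds above, the smallest battery is
\[
\Theta(d)\quad\text{for } Cd\le N\le2^{0.49d},\qquad\qquad
2^{-\Omega(d)}\quad\text{for } N\ge2^{0.51d}.
\]
A parity is a piecewise linear function of a sum of coordinates, so a ReLU network with one hidden layer of $O(d)$ units computes it. Learning such networks therefore requires battery $\Omega(d)$ in the worst case, for every subexponential $N$.

Finally, restrict the parities to the first $m(d)\le d$ coordinates, where $m(d)/\log d\to\infty$ arbitrarily slowly. Polynomial networks then need battery $\Theta(m(d))$. Hence, the threshold in Corollary \ref{cor:sq}(iv) is sharp.

\section{Conclusion}

We characterized the tasks that polynomial networks can learn over a MAC with vanishing total energy. They are the tasks of polynomial SQ complexity, and uncoded transmissions without power control solve all of them. Coding, feedback, and a battery as large as $O(\log N)$ do not enlarge this class. For tasks of polynomial description length outside it, the battery is determined by the number of bits needed from each sample. The smallest possible overhead in network size, and the sharp constant in (\ref{eq:lower}), remain open.

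\section{Appendix}

\subsection{Common Notation}

Number the waveforms $t=1,\dots,T$, and divide all outputs by $\sigma_w$ to obtain $\bs y\in\mathbb R^T$. Let $\bs x_n(z)\in\mathbb R^T$ be the normalized received contribution of node $n$, gains included, if it holds $z$ and the feedback is $\bs y$. We suppress its dependence on $(\omega,\bs y)$. Coordinate $t$ depends on $\bs y$ only through $y_1,\dots,y_{t-1}$, and $\|\bs x_n(z)\|^2\le\rho$. Put
\[
\bs s=\sum_j\bs x_j(z_j),\qquad \bs s_{-n}=\sum_{j\ne n}\bs x_j(z_j).
\]
Then $\bs y=\bs s+\bs w$, with $\bs w$ standard Gaussian. Given $\omega$ and the samples, the density of $\bs y$ is the standard Gaussian density evaluated at $\bs y-\bs s$.

In the \emph{$n$-silent run}, node $n$ sends zero and the other nodes follow the scheme. In that run, $\bs u=\bs y-\bs s_{-n}$ is the channel noise. Given $\omega$ and the other samples $z_{-n}$, the run in which node $n$ holds $z$ has likelihood ratio
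\begin{equation}\label{eq:lr}
\exp\big(\ip{\bs x_n(z)}{\bs u}-\|\bs x_n(z)\|^2/2\big)
\end{equation}
with respect to the $n$-silent run. Throughout, $\Delta=P-Q$.

\subsection{Comparing Two Runs through a Quadratic Form}

\begin{lemma}\label{lem:kernel}
For every scheme and every $Q$, there is a positive semidefinite matrix $\bs K_Q$, indexed by $\Z$ and with diagonal entries at most $e^{30\rho}-1$, such that
\begin{equation}
\TV(\A_P,\A_Q)^3\le8N^2\,\Delta^T\bs K_Q\Delta\qquad\text{for every }P.
\end{equation}
\end{lemma}

\emph{Proof. Step 1 (construction).} Add a receiver $\bs y'=\bs s+\bs g$ that is not fed back. Here $\bs g$ and $\bs\xi$ below are fresh independent standard Gaussian vectors. Define
\[
\psi_n(z)=\exp\big(\ip{\bs x_n(z)}{\bs y-\bs y'+\sqrt{24}\,\bs\xi}-13\|\bs x_n(z)\|^2\big),\qquad
\Psi_n=\E_{\bs\xi}(\Delta\psi_n)^2 .
\]
For fixed $P$ and $Q$, $\Psi_n$ is a function of $(\omega,\bs y,\bs y')$. With $\E_Q$ denoting expectation in the run on $Q$, set
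\[
\bs K_Q(z,z')=\frac{e^{4\rho}}N\sum_{n=1}^N\E_Q\big[(\psi_n(z)-1)(\psi_n(z')-1)\big].
\]
This matrix is positive semidefinite and does not depend on $P$. Since $\bs y-\bs y'=\bs w-\bs g$, Lemma \ref{lem:mart} with $v=26$ bounds its diagonal by $e^{4\rho}(e^{26\rho}-1)\le e^{30\rho}-1$. Since $\Delta$ has total mass zero,
\begin{equation}\label{eq:V}
V\triangleq\sum_n\E_Q\Psi_n=Ne^{-4\rho}\,\Delta^T\bs K_Q\Delta .
\end{equation}

\emph{Step 2 (interpolation).} Fix $t>0$ and let $\G=\{\sum_n\Psi_n\le t^2\}$. For $\lambda\in[0,1]$, let $\Hh_\lambda$ be the law of $(\omega,\bs y,\bs y')$ when the samples are i.i.d.\ from $P_\lambda=Q+\lambda\Delta$.

In the $n$-silent run, $\bs y'=\bs s_{-n}+\bs g$. With both receivers, the likelihood ratio (\ref{eq:lr}) becomes
\[
\Lambda_n(z)=\exp\big(\ip{\bs x_n(z)}{\bs u+\bs g}-\|\bs x_n(z)\|^2\big).
\]
The density of $\Hh_\lambda$ is a polynomial in $\lambda$. Its derivative is a sum of $N$ terms, the $n$th of which has $\Delta$ in place of the law of $z_n$. Therefore,
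\begin{equation}\label{eq:interp}
\|\Hh_1-\Hh_0\|_{\G}\le\int_0^1\sum_n\E^0_{n,\lambda}\big[\mathbf 1_{\G}\,|\Delta\Lambda_n|\big]\,d\lambda,
\end{equation}
where $\E^0_{n,\lambda}$ refers to the $n$-silent run with $z_{-n}$ i.i.d.\ from $P_\lambda$.

\emph{Step 3 (one node).} We claim that
\begin{equation}\label{eq:one}
\E^0_{n,\lambda}\big[\mathbf 1_{\G}\,|\Delta\Lambda_n|\big]\le e^{2\rho}\big(\E_{\Hh_\lambda}[\mathbf 1_{\G}\Psi_n]\big)^{1/2}.
\end{equation}
In the $n$-silent run, condition on $(\omega,z_{-n},\bs u)$. This fixes $\bs y$ and every vector $\bs x_n(z)$, and leaves $\bs g$ standard Gaussian. Define
\[
F(\bs g)=\sum_z\Delta(z)\exp\big(\ip{\bs x_n(z)}{\bs u+5\bs g}-13\|\bs x_n(z)\|^2\big).
\]
A Gaussian integral and the identity $\bs y-\bs y'=\bs u-\bs g$ give, respectively,
\[
\Delta\Lambda_n=U_{1/5}F,\qquad\Psi_n=U_{-1/5}(F^2).
\]
Fix $z'\in\Z$ and write $\Lambda=\Lambda_n(z')$ and $\bs x'=\bs x_n(z')$. Then
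\begin{align*}
\big(\E_{\bs g}[\mathbf 1_{\G}|U_{1/5}F|]\big)^2
&\le\|\Lambda^{-1/2}\|_8^2\;\|U_{1/5}F\|_8^2\;\|\mathbf 1_{\G}\Lambda\|_{2/3}\\
&\le\|\Lambda^{-1/2}\|_8^2\;\|F^2\|_{2/3}\;\|\mathbf 1_{\G}\Lambda\|_{2/3}\\
&\le\|\Lambda^{-1/2}\|_8^2\;\E_{\bs g}[\mathbf 1_{\G}\Lambda\Psi_n].
\end{align*}
The first line is H\"older's inequality with exponents $8,8,4/3$. The second is Lemma \ref{lem:hyper}a with $p=4/3$ and $p'=8$, which applies since $1/25\le1/21$. The third is Lemma \ref{lem:hyper}b.

A direct computation gives $\|\Lambda^{-1/2}\|_8^2=\exp(-\ip{\bs x'}{\bs u}+3\|\bs x'\|^2)$. By Lemma \ref{lem:mart}, its mean is at most $e^{7\rho/2}\le e^{4\rho}$. Take square roots, average over $(\omega,z_{-n},\bs u)$ and an independent $z'\sim P_\lambda$, and apply the Cauchy--Schwarz inequality. The factor $\Lambda$ changes the silent run into the run on $P_\lambda$, which proves (\ref{eq:one}).

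\emph{Step 4 (conclusion).} By (\ref{eq:interp}), (\ref{eq:one}), the Cauchy--Schwarz inequality over $n$, and the definition of $\G$, we have $\|\Hh_1-\Hh_0\|_{\G}\le e^{2\rho}\sqrt N\,t$. Markov's inequality gives $\Hh_0(\G^c)\le V/t^2$. Hence, by Lemma \ref{lem:tv},
\[
\TV(\A_P,\A_Q)\le\inf_{t>0}\Big(\frac V{t^2}+e^{2\rho}\sqrt N\,t\Big)\le2\big(e^{4\rho}NV\big)^{1/3}.
\]
Substituting (\ref{eq:V}) proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{th:sq} and Corollary \ref{cor:sq}}

We start with part a, and first turn Lemma \ref{lem:kernel} into bounded queries. Given $Q$, add a nonnegative diagonal matrix to $N^2\bs K_Q/\Gamma$ to obtain a matrix $\bs K'$ with unit diagonal. Let $\phi$ be the entrywise sign of a $\mathcal N(0,\bs K')$ vector. Then
\[
\E[\phi(z)\phi(z')]=\tfrac2\pi\arcsin\bs K'(z,z').
\]
The power series of $\arcsin$ has nonnegative coefficients, and entrywise powers of $\bs K'$ are positive semidefinite. Thus, $\E(\Delta\phi)^2\ge\frac2\pi\Delta^T\bs K'\Delta$.

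If $\TV(\A_P,\A_Q)>\delta$, then Lemma \ref{lem:kernel} gives $\Delta^T\bs K'\Delta>64\tau^2$, so $\E(\Delta\phi)^2\ge32\tau^2$. Since $|\Delta\phi|\le2$, in this case
\begin{equation}\label{eq:detect}
\Pr\big(|\Delta\phi|\ge4\tau\big)\ge4\tau^2 .
\end{equation}

The algorithm starts with the uniform $Q$. In each round it asks $\lceil\ln(J/\delta)/(4\tau^2)\rceil$ fresh queries $\phi$, drawn as above.
\begin{itemize}
\item If some response differs from $Q\phi$ by at least $3\tau$, it selects one such query. After a change of sign if necessary, $P\phi-Q\phi\ge2\tau$. It replaces $Q$ by $Q'\propto Qe^{2\tau\phi}$.
\item Otherwise, it simulates the scheme and the channel on $N$ samples from $Q$, and returns the resulting answer.
\end{itemize}
By Hoeffding's lemma, each update satisfies
\[
\KL(P\|Q)-\KL(P\|Q')=2\tau P\phi-\ln Q(e^{2\tau\phi})\ge2\tau(P\phi-Q\phi)-2\tau^2\ge2\tau^2 .
\]
The initial divergence is at most $\ln|\Z|$, so there are at most $J$ rounds. By (\ref{eq:detect}), a round with $\TV(\A_P,\A_Q)>\delta$ ends without an update with probability at most $\delta/J$, whatever the responses are. Hence, the final $Q$ satisfies $\TV(\A_P,\A_Q)\le\delta$ with probability at least $1-\delta$. This proves part a.

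For part b, each query uses fresh samples. Given the past, its estimate has mean $P\phi$ and variance at most
\[
\frac{\mu_h^2+\sigma_h^2}{m\mu_h^2}+\frac{\sigma_w^2}{m^2\mu_h^2E_N}\le\frac{\delta\tau^2}q,
\]
by (\ref{eq:uncoded}) and $m\ge N/(2q)$. By Chebyshev's inequality, all $q$ estimates are within tolerance with probability at least $1-\delta$.

For the corollary, (i) implies (ii) by part b with a sufficiently large polynomial $N$. Next, (ii) implies (iii), since the total energy is at most $N^{\epsilon-1}$. Given (iii), silence any node that is about to exceed energy one. By Markov's inequality, this changes the run with vanishing probability, which gives (iv). Under (iv), $\Gamma\le\mathrm{poly}(d)$, so part a gives (i). \hfill$\square$

\subsection{Comparing Two Runs through a Single Node}

At high energy, the factor $e^{30\rho}$ in Lemma \ref{lem:kernel} is too costly. The next lemma avoids it. For a channel $W$ with input alphabet $\Z$, write $WP$ for its output law under input law $P$.

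\begin{lemma}\label{lem:single}
For every scheme and every $Q$, there are a channel $W_Q$ on $\Z$ and a law $R_Q$ on its outputs such that
\begin{align}
\E_{R_Q}\Big[\Big(\frac{dW_Q(\cdot|z)}{dR_Q}\Big)^2\Big]&\le e^{11\rho}&&\text{for every }z,\label{eq:small}\\
\TV(\A_P,\A_Q)&\le2N\,\|W_QP-W_QQ\|_1^{1/2}&&\text{for every }P.\label{eq:local}
\end{align}
\end{lemma}

\emph{Proof. Step 1 (construction).} Add the receivers
\[
\bs y'=\bs s+\bs g_0,\qquad\bs v_j=3\bs x_j(z_j)+\bs g_j,\quad j=1,\dots,N,
\]
with fresh independent standard Gaussian noises. None of them is fed back. On input $z$, the channel $W_Q$ picks $n$ uniformly, gives $z$ to node $n$, and draws $z_{-n}$ i.i.d.\ from $Q$. It runs the scheme and outputs $(n,\omega,z_{-n},\bs y,\bs y',\bs v_n)$. Let $R_Q$ be the law of this output when node $n$ is silent.

Fix $n$ and condition on $(\omega,z_{-n})$. Given $\bs y$, the pair $(\bs y',\bs v_n)$ is equivalent to
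\[
\bs r=\bs v_n-(\bs y'-\bs s_{-n}),\qquad\bs r'=\bs v_n+(\bs y'-\bs s_{-n}).
\]
If node $n$ holds $z$ and $\bs x=\bs x_n(z)$, then $\bs r=2\bs x+\bs g_n-\bs g_0$ and $\bs r'=4\bs x+\bs g_n+\bs g_0$. These two noises are independent, each with covariance $2\bs I$. By (\ref{eq:lr}), the likelihood ratio with respect to the $n$-silent run is $\alpha(z)\beta(z)$, where
\[
\alpha(z)=\exp\big(\ip{\bs x}{\bs u+\bs r}-\tfrac32\|\bs x\|^2\big),\qquad
\beta(z)=\exp\big(2\ip{\bs x}{\bs r'}-4\|\bs x\|^2\big).
\]
Including the receivers $\bs v_j$, $j\ne n$, does not change this ratio. In the silent run, $\bs u+\bs r+2\bs r'$ has covariance $11\bs I$, so Lemma \ref{lem:mart} gives (\ref{eq:small}).

\emph{Step 2 (the other samples cancel).} The key identity is
\[
\bs u+\bs r=\bs y-\bs y'+\bs v_n\triangleq\bs c_n ,
\]
in which $\bs s_{-n}$ no longer appears. Consequently,
\[
\Phi_n=\frac{\E_{\bs r'\sim\mathcal N(0,2\bs I)}\big|\sum_z\Delta(z)\alpha(z)\beta(z)\big|}{\sum_zQ(z)\alpha(z)}
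\]
is a function of $(\omega,\bs y,\bs c_n)$ alone.

Give $z_{-n}$ any product law. Let $\Hh^P$ and $\Hh^Q$ be the joint laws of $\omega$, $z_{-n}$, and all received signals when $z_n\sim P$ and $z_n\sim Q$, respectively. Let $\E^0$ refer to the $n$-silent run. In that run, $\bs r'\sim\mathcal N(0,2\bs I)$ is independent of $(\omega,z_{-n},\bs y,\bs c_n)$, and $\E_{\bs r'}\beta(z)=1$. For every event $B$ determined by $(\omega,\bs y,\bs c_n)$, it follows that
\begin{equation}\label{eq:exact}
\|\Hh^P-\Hh^Q\|_B=\E^0\big[\mathbf 1_B|\Delta(\alpha\beta)|\big]
=\E^0\big[\mathbf 1_B\Phi_n\,Q(\alpha\beta)\big]=\E_{\Hh^Q}[\mathbf 1_B\Phi_n].
\end{equation}

\emph{Step 3 (changing the nodes one by one).} Let $\Hh_n$ be the law of $\omega$ and all received signals when the first $n$ samples come from $P$ and the rest from $Q$. Fix $t>0$ and let $\G=\{\max_n\Phi_n\le t\}$.

Applying (\ref{eq:exact}) with $B=\{\Phi_n\le t\}\supseteq\G$ gives $\|\Hh_n-\Hh_{n-1}\|_{\G}\le t$. Applying it with $B$ the whole space and $z_{-n}$ drawn from $Q$ gives
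\[
\sum_n\E_{\Hh_0}\Phi_n=N\|W_QP-W_QQ\|_1 .
\]
By Lemma \ref{lem:tv} and Markov's inequality,
\[
\TV(\A_P,\A_Q)\le\frac Nt\|W_QP-W_QQ\|_1+Nt .
\]
Minimizing over $t$ proves (\ref{eq:local}). \hfill$\square$

\subsection{Proof of Theorem \ref{th:bits}}

For part a, we first describe a protocol with unrestricted messages. Start with the uniform prior on $\mathcal P$. Before node $j$ speaks, let $Q_j$ be the posterior mean of the unknown distribution. Node $j$ passes its sample through $W_{Q_j}$ and reports the output. At the end, the edge picks $j\in\{1,\dots,N'\}$ uniformly and returns a sample from $\A_{Q_j}$.

Under the Bayesian mixture, report $j$ has conditional law $W_{Q_j}Q_j$. The mixture is at least $1/|\mathcal P|$ times the true law of the reports. By the chain rule,
\[
\sum_{j=1}^{N'}\E\,\KL(W_{Q_j}P\,\|\,W_{Q_j}Q_j)\le\ln|\mathcal P| .
\]
By (\ref{eq:local}), Pinsker's inequality, and Jensen's inequality, the law of the answer is within
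\[
2N\big(2\ln|\mathcal P|/N'\big)^{1/4}\le\delta
\]
of $\A_P$ in total variation.

Next, we compress each report. Let $\eta=\delta/(2N')$, $\kappa=e^{11\rho}/\eta$, and $L=dW_{Q_j}(\cdot|z_j)/dR_{Q_j}$. Shared randomness supplies $2^b$ independent candidates from $R_{Q_j}$. Node $j$ accepts each with probability $\min\{1,L/\kappa\}$. It sends the index of the first accepted candidate, or a fixed index if there is none.

By (\ref{eq:small}) and Markov's inequality, $L>\kappa$ has probability at most $\eta$ under $W_{Q_j}(\cdot|z_j)$. Hence, an accepted candidate has a law within $\eta$ of $W_{Q_j}(\cdot|z_j)$, and each candidate is accepted with probability at least $1/(2\kappa)$. Since $2^b\ge2\kappa/\eta$, none is accepted with probability at most $e^{-1/\eta}\le\eta$. Over all nodes, compression adds at most $2\eta N'=\delta$ to the distance. This proves part a.

For part b, let $\bar h$ be the average of a node's $S$ gains. By Chebyshev's inequality, $\bar h\ge\mu_h/2$ except with probability $\delta/(2N)$. The sum of the outputs, divided by $\sqrt S$, equals $\bar h\sqrt{E_N}$ in the transmitted coordinate and zero elsewhere, plus $\mathcal N(0,\sigma_w^2\bs I)$ noise. When $\bar h\ge\mu_h/2$, a wrong coordinate is selected with probability at most
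\[
2^b\exp\big(-\mu_h^2E_N/(16\sigma_w^2)\big)\le\delta/(2N).
\]
A union bound over the nodes completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th:lower}}

An answer drawn from $\A_Q$ is acceptable for an independent $P\sim\pi$ with probability at most $p_0$. Hence, $\E_\pi\TV(\A_P,\A_Q)\ge\delta$. Write $\bs K_Q=\sum_i\phi_i\phi_i^T$. By Jensen's inequality, Lemma \ref{lem:kernel}, and (\ref{eq:dim}),
\[
\delta^3\le8N^2\sum_i\E_\pi(\Delta\phi_i)^2\le\frac{8N^2}D\sum_zQ(z)\bs K_Q(z,z)\le\frac{8N^2}D\big(e^{30\rho}-1\big).
\]
Solving for $\rho$ gives (\ref{eq:lower}). \hfill$\square$

\end{document}
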